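# Wavelet estimation of the smoothness parameter of an arbitrary density

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of the Besov smoothness parameter $s_p^*$ of a density from an i.i.d. sample. Dziedziul and Ćmiel gave an estimator whose lower limit is $s_p^*$ for bounded, compactly supported densities on the line, when $p\ge2$ and $s_p^*$ is positive and below a known bound. We obtain this conclusion for every density on $\mathbb R^d$ and all $1\le p\le\infty$, and we find the upper limit too. No estimator is consistent at all densities. Within any $\sigma$-compact class, we describe exactly the subclasses on which an estimator with the correct lower limit can also converge. For bounded, compactly supported, self-similar densities we find the asymptotic minimax risk, provided that the wavelets have compact support and the bounds defining the class are large enough. It has order $1/\log n$, with a constant that depends on whether $p$ is an even integer.

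**Mathematics Subject Classification.** 62G05, 62G07, 62G20.

**Keywords and phrases.** Smoothness parameter, Besov spaces, wavelets, consistency, minimax risk.

## 1. Introduction

For a probability density $f$ on $\mathbb R^d$ and $1\le p\le\infty$, the smoothness parameter is

$$s_p^*=s_p^*(f)=\sup\{s>0: f\in B^s_{p\infty}(\mathbb R^d)\}\in[0,\infty], \tag{1.1}$$

with $\sup\emptyset=0$. We observe independent variables $X_1,X_2,\dots$ with density $f$. An estimator is a sequence of measurable functions $T_n=T_n(X_1,\dots,X_n)$ with values in $[0,\infty]$. As in [7], it is called *pseudo-consistent* at $f$ if $\liminf_n T_n$ equals the estimated parameter almost surely.

The case $d=1$, $p=2$ was treated with the Haar basis in [8] and with spline wavelets in [15]. The closest earlier result is due to Dziedziul and Ćmiel [7, Thm. 4.1]. Their estimator is pseudo-consistent if $d=1$, $2\le p\le\infty$, $f$ is bounded with compact support, and $0<s_p^*<r$, where $r<\infty$ is the regularity of the wavelet. It needs $n\asymp2^{2j(r+1-1/p)}$ observations at resolution level $j$. They proved strong consistency for piecewise-smooth densities, under a non-vanishing condition on the wavelet which they checked numerically. They also expressed the belief that effective estimation is impossible in general. A test for piecewise-smooth densities, based on a $U$-statistic with $p=2$, was later given in [3].

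We improve the theorem of [7] in three ways.

First, we remove its assumptions. With Meyer wavelets and a resolution chosen from the data, our estimators are pseudo-consistent at every density on $\mathbb R^d$, simultaneously for all $p\in[1,\infty]$ (Theorem 4.1). The values $s_p^*=0$ and $s_p^*=\infty$ are included, and the upper limit is identified. With wavelets of finite regularity $r$ the same holds for $\min\{s_p^*,r\}$. In that case $n\asymp2^{j(2r+d)}$ observations suffice for bounded, compactly supported densities.

Second, we determine when the lower limit can be a limit. Our estimators take a minimum over a window of levels. Consider a class of densities that is $\sigma$-compact in $L^1$, such as all densities with $s_p^*>0$ and a finite logarithmic moment. For any estimator that is pseudo-consistent on the class, one of ours has an upper limit at least as small at every density of the class (Theorem 5.1). This characterizes the possible sets of consistency. It also shows that no estimator is consistent at all continuous, compactly supported densities.

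Third, we find the best possible accuracy under self-similarity. Suppose that the wavelets have compact support, that $f$ is bounded with compact support, and that the sizes of its wavelet levels follow the power law $2^{-js}$ up to a factor $R>1$, with $0<s<r$. Over the classes defined in Section 6, with sufficiently large bounds, the minimax error is asymptotically

$$\kappa(s)\frac{\log R}{\log n},\qquad \kappa(s)=\begin{cases}2s+d-d/p&\text{if $p$ is an even integer},\\ 2s+d&\text{otherwise}.\end{cases} \tag{1.2}$$

It is attained by an estimator that uses none of the constants of the class and remains pseudo-consistent for $\min\{s_p^*,r\}$ at every density (Theorem 6.1).

Several ideas come from other work. Self-similarity conditions were developed for confidence sets [2, 9, 17, 18], where adaptation is otherwise impossible [14]. Conditions on windows of levels appear in [2, 17], and smoothness estimators of logarithmic accuracy serve as tools in [2, 10]. The use of closed sets in Section 5 follows the topological approach to testing of Dembo and Peres [4]. See [5] for impossibility results on properties of densities, and [6] for the one-sided nature of inference on smoothness. The special role of even $p$ and the method of matching moments are known from the estimation and testing of norms [11, 12, 13]. To our knowledge, Theorems 4.1, 5.1 and 6.1 are new.

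Section 2 fixes the notation and introduces windows. Section 3 deals with piecewise-smooth and related densities. Sections 4, 5 and 6 contain the three results above, in that order.

## 2. The smoothness parameter

Fix $r\in\{1,2,\dots,\infty\}$ and an $r$-regular multiresolution analysis of $L^2(\mathbb R^d)$ in the sense of [16], with a real scaling function $\phi$ and real orthonormal wavelets $\psi^1,\dots,\psi^{2^d-1}$. These functions are bounded and decay faster than any power. For $r=\infty$ we take tensor products of Meyer wavelets. For finite $r$ one may take compactly supported Daubechies wavelets.

For $j\ge0$ and $\lambda=(e,k)$, where $1\le e<2^d$ and $k\in\mathbb Z^d$, write

$$\psi_{j\lambda}(x)=2^{jd/2}\psi^e(2^jx-k),\qquad \beta_{j\lambda}=\int f\psi_{j\lambda},\qquad \alpha_k=\int f\phi(\cdot-k),$$

$$a_j=a_{j,p}(f)=2^{jd(1/2-1/p)}\|\beta_{j\cdot}\|_p .$$

We use the following standard facts [16, Chaps. 2, 3, 6]. Every $f\in L^1$ has the expansion $f=P_0f+\sum_{j\ge0}Q_jf$ in $L^1$, where $P_0f=\sum_k\alpha_k\phi(\cdot-k)$ and $Q_jf=\sum_\lambda\beta_{j\lambda}\psi_{j\lambda}$. We have $\alpha\in\ell^1$ and $\|Q_jf\|_p\le Ca_j$. For $0<s<r$,

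$$\|f\|_{B^s_{p\infty}}\asymp\|\alpha\|_p+\sup_{j\ge0}2^{js}a_j, \tag{2.1}$$

the two sides being finite or infinite together.

Let $\Pi(x)=\max\{0,\min\{x,r\}\}$ and $\log_20=-\infty$. For $j\ge1$ define

$$\sigma_j=\sigma_{j,p}(f)=\Pi\Big(\frac{-\log_2a_j}{j}\Big),\qquad s_p(f)=\min\{s_p^*(f),r\}.$$

Thus $s_p=s_p^*$ for Meyer wavelets. By (2.1), if $0<s<s_p$ then $\sigma_j\ge s-O(1/j)$, and if $0<s<\liminf\sigma_j$ then $f\in B^s_{p\infty}$. Hence, as in [7, Thm. 2.1], every density satisfies

$$\liminf_{j\to\infty}\sigma_{j,p}(f)=s_p(f). \tag{2.2}$$

Also $|a_j(f)-a_j(f')|\le C2^{jd}\|f-f'\|_1$, so each $\sigma_j$ is a continuous map from $L^1$ to $[0,r]$.

**Definition 2.1.** A *window* is a sequence of integers $w(J)$ with $1\le w(J)\le J$ and $w(J)\to\infty$. The corresponding *upper smoothness parameter* is

$$\bar s_p^{\,w}(f)=\limsup_{J\to\infty}\ \min_{w(J)\le j\le J}\sigma_{j,p}(f).$$

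By (2.2), the lower limit of the same minima is $s_p(f)$ for every window. The equality $\bar s_p^{\,w}(f)=s_p(f)$ means that each late interval $[w(J),J]$ contains a level at which $\sigma_j$ is close to $s_p(f)$.

## 3. Piecewise-smooth and related densities

We give a sufficient condition for this equality that does not depend on the shape of the wavelets. Let $\omega_M(f,h)_p=\sup_{|v|\le h}\|\Delta_v^Mf\|_p$ be the modulus of smoothness of order $M$. For $0<t<M$, the expression $\|f\|_p+\sup_{h>0}h^{-t}\omega_M(f,h)_p$ is an equivalent norm on $B^t_{p\infty}$.

**Lemma 3.1.** *Let $f\in L^p$ be a density with $\omega_M(f,h)_p=h^{s+o(1)}$ as $h\to0$, where $0<s<\min\{M,r\}$. If $w(J)\le\lceil J/2\rceil$, then $\bar s_p^{\,w}(f)=s_p^*(f)=s$.*

*Proof.* The assumption gives $s_p^*=s$. Suppose that $\bar s_p^{\,w}>s$. Then there are $t\in(s,\min\{M,r\})$ and infinitely many $J$ such that $a_j\le2^{-jt}$ for $J/2\le j\le J$. For any $u\in(0,s)$ we also have $a_j\le C2^{-ju}$ for all $j$.

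For these $J$ put $f_J=P_0f+\sum_{j\le J}Q_jf$. Then

$$\|f_J\|_{B^t_{p\infty}}\le C2^{J(t-u)/2},\qquad \|f-f_J\|_p\le C2^{-Ju}.$$

Taking $h=2^{-3J/4}$, we get

$$\omega_M(f,h)_p\le C\big(h^t2^{J(t-u)/2}+2^{-Ju}\big)=C\big(h^{(t+2u)/3}+h^{4u/3}\big).$$

Both exponents exceed $s$ when $u$ is close to $s$, which contradicts the assumption. □

**Corollary 3.2.** *Let $d=1$, $1\le p\le\infty$, and let $m\ge0$ be an integer with $0<m+1/p<r$. Let $f$ be a compactly supported density, of class $C^{m-1}$ if $m\ge1$. Suppose that finitely many points divide the line into intervals on which $f$ is $C^{m+1}$ up to the endpoints, and that $f^{(m)}$ has at least one jump. If $w(J)\le\lceil J/2\rceil$, then $\bar s_p^{\,w}(f)=s_p^*(f)=m+1/p$.*

*Proof.* Write $f(x)=\sum_ic_i(x-x_i)_+^m+f_0(x)$, where the $x_i$ are the jump points, $c_i\ne0$, and the weak derivative $f_0^{(m+1)}$ is bounded with compact support. The function $B=\Delta_1^{m+2}x_+^m$ is bounded, compactly supported and non-zero. For $h>0$,

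$$\Delta_h^{m+2}f(x)=h^m\sum_ic_iB\big((x-x_i)/h\big)+\Delta_h^{m+2}f_0(x).$$

The terms of the sum have disjoint supports for small $h$. Moreover,

$$\|\Delta_h^{m+2}f_0\|_p\le h^{m+1}\|\Delta_hf_0^{(m+1)}\|_p=o(h^{m+1/p}),$$

where for $p=1$ we use the continuity of translations in $L^1$. So $\omega_{m+2}(f,h)_p\asymp h^{m+1/p}$, and Lemma 3.1 applies. □

**Remark 3.3.** The non-vanishing condition (3.1) of [7] is not needed here. Lemma 3.1 also applies in higher dimensions. For example, the uniform density on a convex body has $\omega_1(f,h)_p\asymp h^{1/p}$, so it is covered for $1<p<\infty$.

## 4. Estimation

Let $\hat\beta_{j\lambda}(n)=n^{-1}\sum_{i\le n}\psi_{j\lambda}(X_i)$. Replacing $\beta_{j\cdot}$ by $\hat\beta_{j\cdot}(n)$ in Section 2 gives $\hat a_{j,p}(n)$ and $\hat\sigma_{j,p}(n)$.

We decide from a histogram when level $j$ may be used. Among the cubes $2^{-j}(k+[0,1)^d)$, let $K_j(n)$ be the number occupied by $X_1,\dots,X_n$. Let $H_j(n)$ be the largest number of these observations in one cube. The first quantity detects heavy tails, and the second detects high peaks. Put $r_j=\min\{r,j\}$ and

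$$\hat D_j(n)=\max\big\{2^{jd},\ K_j(n),\ 4^{jd}H_j(n)/n\big\},$$

$$n_0=0,\qquad n_j=\min\{n>n_{j-1}: n\ge4^{jr_j}\hat D_j(n)\},\qquad J_n=\max\{j:n_j\le n\}.$$

For a window $w$, define

$$\hat s^{\,w}_{n,p}=\min_{w(J_n)\le j\le J_n}\hat\sigma_{j,p}(n),$$

with the value $0$ if $J_n=0$.

**Theorem 4.1.** *Let $f$ be any probability density on $\mathbb R^d$. Almost surely, for all $1\le p\le\infty$ and all windows $w$,*

$$\liminf_{n\to\infty}\hat s^{\,w}_{n,p}=s_p(f),\qquad \limsup_{n\to\infty}\hat s^{\,w}_{n,p}=\bar s_p^{\,w}(f). \tag{4.1}$$

*If $r<\infty$ and $f$ is bounded with compact support, then $n_j\asymp2^{j(2r+d)}$ almost surely. In this case (4.1) also holds when $(n_j)$ is replaced by any deterministic, strictly increasing sequence of integers with $n_j\ge c2^{j(2r+d)}$, $c>0$.*

For the proof, let $\pi_{jk}$ be the probability of the cube $2^{-j}(k+[0,1)^d)$, and put

$$\pi_j^*=\max_k\pi_{jk},\qquad D_j(n)=\max\big\{2^{jd},\ \mathbf EK_j(n),\ 4^{jd}\pi_j^*\big\},$$

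$$\mathcal E_j(n)=\max\big\{2^{-jd/2}\|\hat\beta_{j\cdot}(n)-\beta_{j\cdot}\|_1,\ 2^{jd/2}\|\hat\beta_{j\cdot}(n)-\beta_{j\cdot}\|_\infty\big\}.$$

Since $\|v\|_p\le\|v\|_1^{1/p}\|v\|_\infty^{1-1/p}$, we have $|\hat a_{j,p}(n)-a_{j,p}|\le\mathcal E_j(n)$ for all $p$. If $x,y\ge0$ and $|x-y|\le2^{-jt}$, then $\max\{x,2^{-jt}\}$ and $\max\{y,2^{-jt}\}$ differ by a factor of at most $2$. Hence, for $0<t<r$,

$$\mathcal E_j(n)\le2^{-jt}\quad\Longrightarrow\quad\sup_p\big|\min\{\hat\sigma_{j,p}(n),t\}-\min\{\sigma_{j,p},t\}\big|\le1/j. \tag{4.2}$$

**Lemma 4.2.** *Let $0<t<r$ and $c>0$. There are $C,\eta>0$, independent of $f$, $j$ and $N$, such that $N\ge c4^{jr_j}D_j(N)$ implies*

$$\mathrm P\Big(\sup_{n\ge N}\mathcal E_j(n)>2^{-jt}\Big)\le C2^{-\eta j}.$$

*Proof.* By rapid decay, each wavelet can be written as $\sum_{m\in\mathbb Z^d}c_mh_m(\cdot-m)$, with $|h_m|\le\mathbb 1_{[0,1)^d}$ and $\sum|c_m|<\infty$. For a function $h$ with $|h|\le\mathbb 1_{[0,1)^d}$, put

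$$Z_k=\frac1N\sum_{i\le N}h(2^jX_i-k)-\mathbf Eh(2^jX_1-k).$$

The triangle inequality gives

$$\mathbf E\,\mathcal E_j(N)\le C\sup_h\big(\mathbf E\|Z\|_1+2^{jd}\,\mathbf E\|Z\|_\infty\big).$$

For the first term we use

$$\mathbf E|Z_k|\le\min\Big\{2\pi_{jk},\sqrt{\pi_{jk}/N}\Big\}\le2\sqrt{\pi_{jk}}\sqrt{\min\{\pi_{jk},1/N\}}$$

and

$$\mathbf EK_j(N)=\sum_k\big(1-(1-\pi_{jk})^N\big)\ge\frac12\sum_k\min\{N\pi_{jk},1\}.$$

The Cauchy–Schwarz inequality yields

$$\mathbf E\|Z\|_1\le2\big(2\mathbf EK_j(N)/N\big)^{1/2}\le C2^{-jr_j}.$$

For the second term let $u=2^{-j(r_j+d)}$. The assumption on $N$ implies $\pi_j^*/N\le u^2/c$ and $1/N\le u/c$. By Rosenthal's inequality, for fixed $q\ge2$,

$$\mathbf E\sum_k|Z_k|^q\le C_q\sum_k\Big[\Big(\frac{\pi_{jk}}N\Big)^{q/2}+\frac{\pi_{jk}}{N^{q-1}}\Big]\le C_q\Big[\Big(\frac{\pi_j^*}N\Big)^{q/2-1}\frac1N+\frac1{N^{q-1}}\Big]\le Cu^{q-1}.$$

Therefore $2^{jd}\mathbf E\|Z\|_\infty\le C2^{-j(r_j-(r_j+d)/q)}$.

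Choose $q$ and $\eta>0$ so that $r_j-(r_j+d)/q\ge t+\eta$ for all large $j$. Then $\mathbf E\,\mathcal E_j(N)\le C2^{-j(t+\eta)}$. The vectors $\hat\beta_{j\cdot}(n)-\beta_{j\cdot}$ are averages of bounded i.i.d. elements of $\ell^1$, so $\mathcal E_j(n)$ is a reverse submartingale in $n$. Doob's maximal inequality finishes the proof. □

*Proof of Theorem 4.1.* Fix $j$. For any finite family of cubes, $K_j(n)$ is at most the size of the family plus the number of observations outside it. Thus $K_j(n)/n\to0$ almost surely and in mean. Since $H_j(n)\le n$, all $n_j$ are almost surely finite. So are the deterministic numbers

$$N_j=\min\{n\ge1:n\ge\tfrac124^{jr_j}D_j(n)\}.$$

We claim that almost surely $n_j\ge N_j$ for all large $j$. Suppose that $n_j=n<N_j$, and put $x=n4^{-jr_j}$. Then

$$2^{jd}\le\hat D_j(n)\le x<D_j(n)/2.$$

So $n\ge2^{j(2r_j+d)}$, and one of the following two cases holds for this $n$.

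*Case 1: $\mathbf EK_j(n)>2x$.* Stopping at $n$ requires $K_j(n)\le\mathbf EK_j(n)/2$. The number of occupied cubes is a self-bounding function of the sample, so

$$\mathrm P\big(K_j(n)\le\mathbf EK_j(n)-y\big)\le\exp\big(-y^2/(2\mathbf EK_j(n))\big)$$

by [1, Sect. 3.3 and Thm. 6.12]. Hence $\mathrm P(n_j=n)\le\exp(-n4^{-jr_j}/4)$.

*Case 2: $4^{jd}\pi_j^*>2x$.* Then $\pi_j^*>2\cdot2^{-jd}$. Stopping at $n$ requires a fixed cube of probability $\pi_j^*$ to contain at most $n\pi_j^*/2$ observations. Chernoff's bound gives $\mathrm P(n_j=n)\le\exp(-n\pi_j^*/8)\le\exp(-n2^{-jd}/4)$.

Summing over $n\ge2^{j(2r_j+d)}$, we obtain

$$\mathrm P(n_j<N_j)\le C4^{jr_j}\exp(-2^{jd}/4)+C2^{jd}\exp(-4^{jr_j}/4).$$

This is summable because $1\le r_j\le j$, and the Borel–Cantelli lemma proves the claim.

Apply Lemma 4.2 with $N=N_j$ and use the Borel–Cantelli lemma again. Almost surely, for every rational $t\in(0,r)$, the conclusion of (4.2) holds for all large $j$ and all $n\ge n_j$. Since $n\ge n_j$ whenever $j\le J_n$, for all large $n$ and all $p$ we get

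$$\Big|\min\{\hat s^{\,w}_{n,p},t\}-\min\Big\{\min_{w(J_n)\le j\le J_n}\sigma_{j,p},\ t\Big\}\Big|\le\frac1{w(J_n)}.$$

The sequence $J_n$ is non-decreasing and takes every positive integer value. Taking lower and upper limits, and then letting $t\uparrow r$, proves (4.1).

Now let $r<\infty$, and let $f\le L$ have compact support. Then $D_j(n)\le C2^{jd}$ for all $n$. Lemma 4.2 therefore applies directly to deterministic $n_j\ge c2^{j(2r+d)}$, and (4.1) follows as before.

For the random $n_j$, note that $K_j(n)\le C2^{jd}$. The binomial upper tail bound gives

$$\mathrm P\big(H_j(n)\ge6Ln2^{-jd}\big)\le C2^{jd}\,2^{-6Ln2^{-jd}}.$$

This is summable over all $j$ and $n\ge2^{j(2r+d)}$. So almost surely, for large $j$,

$$2^{j(2r+d)}\le n_j\le\max\{n_{j-1}+1,\ C2^{j(2r+d)}\}.$$

Iterating the upper bound gives $n_j\asymp2^{j(2r+d)}$. □

**Corollary 4.3.** *The estimator $\hat s^{\,w}_{n,p}$ is strongly consistent for $s_p(f)$ if and only if $\bar s_p^{\,w}(f)=s_p(f)$. For $w(J)=\lceil J/2\rceil$, this holds for all densities in Lemma 3.1 and Corollary 3.2.*

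**Remark 4.4.** Theorem 4.1 of [7] follows by taking $d=1$, $p\ge2$, $w(J)=J$ and $n_j=\lceil2^{2j(r+1-1/p)}\rceil$. For $p>2$ our exponent $2r+1$ is strictly smaller.

## 5. When the lower limit can be a limit

Fix $p$. We call an estimator *conservative* at $f$ if $\mathrm P_f(T_n\le t)\to0$ for every $t<s_p(f)$. Pseudo-consistency and consistency in probability each imply this property.

We consider classes of densities that are $\sigma$-compact in $L^1$. The main example is

$$\Big\{f: s_p^*(f)>0,\ \int f(x)\log(1+|x|)\,dx<\infty\Big\}.$$

It is the union over $m$ of the sets of densities satisfying $\|f\|_p\le m$, $\int f\log(1+|x|)\le m$, and $\omega_1(f,h)_p\le mh^{1/m}$ for $h\le1$. Each of these sets is closed by Fatou's lemma and relatively compact by the Kolmogorov–Riesz theorem.

**Theorem 5.1.** *Let $\mathcal D$ be a class of densities that is $\sigma$-compact in $L^1$, and let $T_n$ be conservative at every $f\in\mathcal D$. There is a window $w$ such that, for every $f\in\mathcal D$,*

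$$\liminf_{n\to\infty}\mathrm P_f(T_n\le t)=0\qquad\text{for all }t<\bar s_p^{\,w}(f). \tag{5.1}$$

*Consequently, for every $f\in\mathcal D$, almost surely*

$$s_p(f)=\liminf_n\hat s^{\,w}_{n,p}\le\limsup_n\hat s^{\,w}_{n,p}\le\limsup_nT_n.$$

*Proof.* Write $\mathcal D$ as an increasing union of compact sets $\mathcal K_m$. For $m\ge1$ and rational $t\ge0$, let

$$F_{m,t}=\{f\in\mathcal K_m:\mathrm P_f(T_n\le t)\ge1/m\text{ for all }n\ge m\}.$$

The map $f\mapsto\mathrm P_f(T_n\le t)$ is $n$-Lipschitz in $L^1$, so $F_{m,t}$ is compact. Since $T_n$ is conservative, $s_p\le t$ on $F_{m,t}$. Enumerate these sets as $F_1,F_2,\dots$, with thresholds $t_1,t_2,\dots$.

Fix $i$ and $l\ge1$. By (2.2), the open sets $\{f:\sigma_j(f)<t_i+1/l\}$, $j\ge l$, cover $F_i$. By compactness, those with $l\le j\le\tau_i(l)$ already cover it, for some integer $\tau_i(l)$.

Choose a strictly increasing sequence of integers $\tau(l)\ge\max\{l,\tau_1(l),\dots,\tau_l(l)\}$. Define

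$$w(J)=\max\{l:\tau(l)\le J\},$$

with $w(J)=1$ if the set is empty. This is a window. For fixed $i$ and large $J$ we have $\tau_i(w(J))\le J$. Hence every $f\in F_i$ satisfies

$$\min_{w(J)\le j\le J}\sigma_j(f)<t_i+\frac1{w(J)},$$

and so $\bar s_p^{\,w}\le t_i$ on $F_i$.

Suppose that $f\in\mathcal D$ and $\liminf_n\mathrm P_f(T_n\le t)>0$. For each rational $t'\ge t$, the density $f$ belongs to some $F_{m,t'}$. Thus $\bar s_p^{\,w}(f)\le t$, which proves (5.1).

By Fatou's lemma, (5.1) implies $\limsup_nT_n\ge\bar s_p^{\,w}(f)$ almost surely. Theorem 4.1 gives the last assertion. □

**Corollary 5.2.** *Let $\mathcal D$ be $\sigma$-compact in $L^1$ and $\mathcal C\subset\mathcal D$. The following are equivalent.*

1. *Some estimator of $s_p$ is pseudo-consistent on $\mathcal D$ and consistent in probability on $\mathcal C$.*
2. *There is a window $w$ with $\bar s_p^{\,w}=s_p$ on $\mathcal C$.*
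3. *Some estimator of $s_p$ is pseudo-consistent at every density and strongly consistent on $\mathcal C$.*

*Proof.* Relation (5.1) gives $1\Rightarrow2$, Theorem 4.1 gives $2\Rightarrow3$, and $3\Rightarrow1$ is immediate. □

The next corollary confirms the belief expressed in [7], even for pointwise consistency.

**Corollary 5.3.** *Let $0<s<t<\infty$. Suppose that an estimator $T_n$ of $s_p^*$ is pseudo-consistent, or consistent in probability, at every continuous, compactly supported density with $s_p^*=t$. Then there is a continuous, compactly supported density with $s_p^*=s$ at which $\limsup_nT_n\ge t$ almost surely and $T_n$ is not consistent in probability.*

*Proof.* The statement does not involve the wavelets, so we take them compactly supported with $r>t$. Let $g\in C_c^\infty$ be a density equal to $1/2$ on $[0,1]^d$. Put $g_j=2^{-jd/2}\sum_\lambda\psi_{j\lambda}$, summing over the wavelets supported in $[0,1]^d$. Then $\int g_j=0$, $\|g_j\|_\infty\le C$, and $a_j(g_j)\asymp1$ for large $j$.

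For a sufficiently large $j_1$, the functions

$$f_\varepsilon=g+\sum_{j\ge j_1}(2^{-jt}+\varepsilon_j2^{-js})g_j,\qquad\varepsilon\in\{0,1\}^{\mathbb N},$$

are continuous, compactly supported densities. They form a compact set $\mathcal D\subset L^1$, since $\varepsilon\mapsto f_\varepsilon$ is continuous.

The function $g$ is orthogonal to the wavelets occurring in $g_j$, and $a_j(g)=O(2^{-jt})$. Therefore $a_j(f_\varepsilon)\asymp2^{-jt}+\varepsilon_j2^{-js}$. So $s_p^*(f_\varepsilon)=s$ if $\varepsilon$ has infinitely many ones, and $s_p^*(f_\varepsilon)=t$ otherwise.

The estimator $\max\{T_n,s\}$ is conservative on $\mathcal D$. Let $w$ be the window given for it by Theorem 5.1. Since $w(J)\to\infty$, there is an $\varepsilon$ with infinitely many ones that vanishes on infinitely many intervals $[w(J),J]$. Then $s_p^*(f_\varepsilon)=s$ and $\bar s_p^{\,w}(f_\varepsilon)=t$. By (5.1), $\liminf_n\mathrm P_{f_\varepsilon}(T_n\le u)=0$ for every $u\in(s,t)$, which gives both assertions. □

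## 6. Rate of convergence

In this section $r<\infty$, the wavelets have compact support, and $p\in[1,\infty]$ is fixed. The function $\kappa$ is given by (1.2), where $p=\infty$ belongs to the second case.

For $R>1$ and $L\ge1$, let $\mathcal S(s)=\mathcal S(s,R,L)$ consist of the densities $f\le L$, supported in $[-L,L]^d$, for which some $A\in[1/L,L]$ satisfies

$$A\le2^{js}a_j(f)\le RA\qquad\text{for all }j\ge L.$$

If $0<s<r$, these densities have $s_p^*=s$. For a compact interval $I\subset(0,r)$ of positive length, define

$$\mathcal R_n(T_n)=\sup_{s\in I}\ \sup_{f\in\mathcal S(s)}\ \frac{\log_2n}{\kappa(s)}\,\mathbf E_f|T_n-s|.$$

**Theorem 6.1.** *There is an estimator $s_n^\circ$, depending only on $p$ and the wavelets, with the following properties.*

*(i) At every density it satisfies (4.1) almost surely, with $w(J)=\lceil J/2\rceil$.*

*(ii) For all $I$, $R$ and $L$, we have $\limsup_n\mathcal R_n(s_n^\circ)\le\log_2R$.*

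*(iii) If $L$ is large enough, depending on $I$, $R$, $p$ and the wavelets, then*

$$\lim_{n\to\infty}\inf_{T_n}\mathcal R_n(T_n)=\lim_{n\to\infty}\mathcal R_n(s_n^\circ)=\log_2R.$$

We need two lemmas. The first concerns the estimation of $a_j$. If $p$ is not an even integer, put $\tilde a_j=\hat a_{j,p}(n)$. If $p$ is even, take $p$ disjoint subsamples of size $n'=\lfloor n/p\rfloor$, with empirical coefficients $\hat\beta^{[1]},\dots,\hat\beta^{[p]}$, and put

$$U_j=\sum_\lambda\prod_{i=1}^p\hat\beta^{[i]}_{j\lambda},\qquad\tilde a_j=2^{jd(1/2-1/p)}\max\{U_j,0\}^{1/p}.$$

We set $U_j=0$ if $n<p$.

**Lemma 6.2.** *For every $\epsilon>0$ there is $C$ such that, for all $n$, $s\in I$, $f\in\mathcal S(s)$ and $j\ge L$,*

$$\mathrm P_f\big(|\log_2(\tilde a_j/a_j)|>\epsilon\big)\le C\big(j2^{j\kappa(s)}/n\big)^{1/2}.$$

*Proof.* We may assume that $n$ is large and $n\ge j2^{j\kappa(s)}$. Only $D\le C2^{jd}$ wavelets of level $j$ meet $[-L,L]^d$. The covariance matrix $\Sigma$ of the corresponding variables $\psi_{j\lambda}(X_1)$ has operator norm at most $L$, by orthonormality and $f\le L$.

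Suppose that $p$ is not even. Bernstein's inequality and a union bound give

$$\mathbf E\|\hat\beta_{j\cdot}-\beta_{j\cdot}\|_\infty\le C\big(\sqrt{j/n}+j2^{jd/2}/n\big)\le C\sqrt{j/n}.$$

Hence $\mathbf E|\tilde a_j-a_j|\le C(j2^{jd}/n)^{1/2}$. Since $a_j\ge2^{-js}/L$, Markov's inequality gives the result.

Suppose that $p$ is even, and write $\beta=\beta_{j\cdot}$. Then $\mathbf EU_j=\|\beta\|_p^p$ and

$$\operatorname{Var}U_j=\sum_{m=1}^p\binom pm(n')^{-m}\sum_{\lambda,\mu}(\Sigma_{\lambda\mu})^m\beta_\lambda^{p-m}\beta_\mu^{p-m}.$$

The matrix with entries $(\Sigma_{\lambda\mu})^m$ is a principal submatrix of $\Sigma^{\otimes m}$, so its norm is at most $L^m$. Comparison of $\ell^q$ norms gives

$$\sum_\lambda|\beta_\lambda|^{2(p-m)}\le D^{(2m-p)_+/p}\|\beta\|_p^{2(p-m)}\le D^{m/p}\|\beta\|_p^{2(p-m)}.$$

Therefore $\operatorname{Var}U_j/(\mathbf EU_j)^2\le(1+x)^p-1$, where

$$x=\frac{LD^{1/p}}{n'\|\beta\|_p^2}\le\frac{C2^{j(2s+d-d/p)}}n.$$

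As $x$ is bounded, $(1+x)^p-1\le Cx$, and Chebyshev's inequality finishes the proof. □

The second lemma provides the priors for the lower bound, in the spirit of [11, 13].

**Lemma 6.3.** *Let $\nu=p/2$ if $p$ is an even integer, and let $\nu\ge2$ be any integer otherwise. For every $\rho>1$ there are finitely supported random variables $\xi_+,\xi_-$ such that*

$$\mathrm P(\xi_\pm=0)\ge\tfrac12,\qquad\|\xi_\pm\|_{L^p}=\rho^{\mp1},\qquad\mathbf E\xi_+^m=\mathbf E\xi_-^m\quad(0\le m<2\nu).$$

*Proof.* For $z>1$ take the nodes $y_0=0$ and $y_i=z^i$, $1\le i\le\nu$. The divided difference weights $c_i=\prod_{l\ne i}(y_i-y_l)^{-1}$ alternate in sign and annihilate polynomials of degree less than $\nu$. Normalizing the positive and negative parts of $\sum_i c_i\delta_{y_i}$ gives two probability laws with equal moments of all orders less than $\nu$.

Let $p<\infty$ and $v_i=|c_i|y_i^{p/2}$. As $z\to\infty$, we have $|c_i|\sim y_i^{-i}\prod_{l>i}y_l^{-1}$ for $i\ge1$. Hence

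$$v_{i+1}/v_i\sim z^{p/2-i},\qquad1\le i<\nu.$$

The exponents decrease with $i$, and none is zero. So a single $v_i$ is of larger order than all the others. For large $z$, one of the two moments of order $p/2$ is therefore less than $\rho^{-2p}$ times the other. Replace the law with the smaller moment by a mixture of the two laws, chosen to make the ratio exactly $\rho^{-2p}$.

For $p=\infty$ take $z=\rho^4$. The largest points of the two supports are then $z^{\nu-1}$ and $z^\nu$.

In both cases we have variables $Y_\pm\ge0$ with equal moments of all orders less than $\nu$, and with $\|Y_-^{1/2}\|_{L^p}=\rho^2\|Y_+^{1/2}\|_{L^p}>0$. Let $\zeta$ be independent of them and take the values $-1,0,1$ with probabilities $1/4,1/2,1/4$. Then $\xi_\pm=c\zeta Y_\pm^{1/2}$ have the required properties for a suitable $c>0$. □

*Proof of Theorem 6.1.* **Step 1: the estimator.** Put $\ell=\log_2n$ and $j_0=\lceil\sqrt\ell\,\rceil$. Define

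$$S(j)=\Pi\Big(\frac{\log_2\tilde a_{j_0}-\log_2\tilde a_j}{j-j_0}\Big),$$

with the value $0$ if $j\le j_0$ or $\tilde a_{j_0}\tilde a_j=0$. Let

$$j'=\Big\lfloor\frac{\ell}{2r+d}\Big\rfloor,\qquad j''=\Big\lfloor\frac{\ell-j_0}{\kappa(S(j'))}\Big\rfloor.$$

With $w(J)=\lceil J/2\rceil$, set $s_n^\circ=S(j'')$ if $|S(j'')-\hat s^{\,w}_{n,p}|\le\ell^{-1/2}$, and $s_n^\circ=\hat s^{\,w}_{n,p}$ otherwise. Then $s_n^\circ-\hat s^{\,w}_{n,p}\to0$ for every sequence of observations, so (i) follows from Theorem 4.1.

**Step 2: the upper bound.** All estimates in this step are uniform in $s\in I$ and $f\in\mathcal S(s)$, for large $n$. Fix $\epsilon>0$ and put $J^*=(\ell-j_0/2)/\kappa(s)$. By Lemma 6.2, outside an event of probability $O(\ell^{3/2}2^{-j_0/4})=o(1/\ell)$,

$$|S(j)-s|\le\frac{\log_2R+2\epsilon}{j-j_0}\qquad\text{for all }j_0<j\le J^*.$$

Assume that these inequalities hold. Since $j_0<j'\le J^*$, we get $S(j')=s+O(1/\ell)$. Thus $j''=(\ell-j_0)/\kappa(s)+O(1)\le J^*$, and

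$$|S(j'')-s|\le(1+o(1))\,\kappa(s)\,\frac{\log_2R+2\epsilon}{\ell}. \tag{6.1}$$

It remains to show that $s_n^\circ=S(j'')$ with high probability. We have $\hat D_j(n)\le C4^{jd}$, so

$$2^{j(2r+d)}\le n_j\le C2^{j(2r+2d)}\qquad(j\ge r).$$

In particular $J_n\ge c\ell$. Fix $t\in(\max I,r)$. Since $D_j(n)\le C2^{jd}$, Lemma 4.2 applies with $N=2^{j(2r+d)}$. Sum its bound over $j\ge c\ell/2$, and use (4.2) together with $|\sigma_j-s|\le C/j$. This gives $|\hat s^{\,w}_{n,p}-s|\le C/\ell$ outside an event of probability $O(n^{-c'})$, for some $c'>0$.

So (6.1) holds for $s_n^\circ$ with probability $1-o(1/\ell)$. The loss never exceeds $r$ and $\epsilon$ is arbitrary, which proves (ii).

**Step 3: two priors.** Let $g\in C_c^\infty$ be a density equal to $1/2$ on $[0,1]^d$. With $t$ as above, $a_j(g)\le C2^{-jt}$. For large $j$ choose a set $\Lambda_j$ of $m_j\asymp j^{-2}2^{jd}$ indices such that the wavelets $\psi_{j\lambda}$, $\lambda\in\Lambda_j$, are supported in disjoint cubes

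$$V_{j\lambda}\subset\big(\tfrac1{j+1},\tfrac1j\big)\times[0,1]^{d-1}.$$

Cubes of different levels are also disjoint. For $s\in I$ put

$$b_j=2^{-js}2^{-jd(1/2-1/p)}m_j^{-1/p}\le Cj^22^{-j(s+d/2)}.$$

Choose $j_1$ so that $a_j(g)\le2^{-js}$ and $b_j\|\psi_{j\lambda}\|_\infty\le1/4$ for all $j\ge j_1$ and $s\in I$. We require $L\ge\max\{j_1,R,\|g\|_\infty+1\}$ and $\operatorname{supp}g\subset[-L,L]^d$.

Consider the functions

$$f_\theta=g+\sum_{j\ge j_1}b_j\sum_{\lambda\in\Lambda_j}\theta_{j\lambda}\psi_{j\lambda}.$$

Since $g$ is constant on each $V_{j\lambda}$, the number $a_j(f_\theta)$ is the $\ell^p$ norm of the pair

$$\big(a_j(g),\ \ 2^{-js}m_j^{-1/p}\|\theta_{j\cdot}\|_p\big). \tag{6.2}$$

Fix $s$ in the interior of $I$, $\rho\in(1,R)$ and $\gamma\in(0,\kappa(s))$. By (1.2) we can choose $\nu$ as in Lemma 6.3 with

$$\gamma<2s+d-\frac d{2\nu}. \tag{6.3}$$

Fix an integer $l_0>\max\{1,2\gamma/s\}$, and put

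$$J=\lceil\ell/\gamma\rceil,\qquad\delta=\frac{\log_2\rho}J,\qquad s_\pm=s\pm\delta,\qquad l(j)=\lceil j/J\rceil-1.$$

The priors with signs $+$ and $-$ are defined as follows.

- For $j_1\le j\le J$, all $\theta_{j\lambda}$ equal a number in $[0,1]$ that makes $a_j(f_\theta)=2^{-js}$. Such a number exists by (6.2), and we use the same one in both priors.
- For $J<j\le l_0J$, the $\theta_{j\lambda}$ are independent, with the law of $\xi_\pm$ from Lemma 6.3 applied to $\rho^{l(j)}$.
- For $j>l_0J$, all $\theta_{j\lambda}$ equal $\rho^{\mp l(j)}$.

The middle range uses finitely many laws, which do not depend on $n$. Also $\rho^{l(j)}\le2^{\delta j}$. So, for large $n$, the term of level $j>J$ has supremum norm at most $C2^{-js/2}$. In particular $f_\theta$ is a density bounded by $L$.

At a random level, the probability that $m_j^{-1/p}\|\theta_{j\cdot}\|_p$ differs from $\rho^{\mp l(j)}$ by more than a fixed amount is $O(1/m_j)$. For $p<\infty$ this is Chebyshev's inequality. For $p=\infty$, the largest absolute value is missed with probability at most $e^{-cm_j}$.

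We have $\sum_{j>J}1/m_j\to0$, and $a_j(g)=o(2^{-j(s+\delta)})$ uniformly in $j>J$. By (6.2),

$$2^{js_\pm}a_j(f_\theta)=\rho^{\pm(j/J-l(j))}(1+o_{\mathrm P}(1))\qquad\text{uniformly in }j\ge j_1.$$

Since $0<j/J-l(j)\le1$ and $\rho<R$, the prior probability that $f_\theta\in\mathcal S(s_\pm)$ tends to one.

**Step 4: the priors cannot be distinguished.** Let $\mathrm P_\pm$ be the mixture laws of the sample. Deleting the levels $j>l_0J$ changes each of them by at most $Cn2^{-l_0Js/2}=o(1)$ in total variation. We therefore delete these levels.

Call the cubes $V_{j\lambda}$ with $J<j\le l_0J$ *cells*. A cell $V$ has probability $|V|/2$ for every $\theta$. Outside the cells the density is non-random and is the same under both priors. Condition on which cell, if any, contains each observation. These labels have the same law under $\mathrm P_+$ and $\mathrm P_-$, and given the labels, the groups of observations in different cells are independent.

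Suppose that $V=V_{j\lambda}$ contains $N$ observations. Their joint density with respect to the uniform law on $V^N$ is

$$G_\pm(x_1,\dots,x_N)=\mathbf E\prod_{i=1}^N\big(1+2b_j\xi_\pm\psi_{j\lambda}(x_i)\big).$$

The atom at zero gives $G_\pm\ge1/2$. Under the uniform law on $V$, the function $2b_j\psi_{j\lambda}$ has mean zero and second moment $v=4b_j^2/|V|$. Expanding the product into orthogonal terms, we obtain

$$\int\big(\sqrt{G_+}-\sqrt{G_-}\big)^2\le\int(G_+-G_-)^2=\sum_{m\ge2\nu}\binom Nmv^m\big(\mathbf E\xi_+^m-\mathbf E\xi_-^m\big)^2.$$

The count $N$ is binomial, so $\mathbf E\binom Nm\le(n|V|/2)^m/m!$. Since $n\le2^{\gamma j}$, we also have $nb_j^2\le Cj^42^{-j(2s+d-\gamma)}=o(1)$. Hence the expectation of the last sum is at most $C(nb_j^2)^{2\nu}$.

The squared Hellinger distance is subadditive over products. Summing over the cells and averaging over the labels bounds it by

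$$C\sum_{j>J}2^{jd}\big(j^42^{-j(2s+d-\gamma)}\big)^{2\nu},$$

which tends to zero by (6.3). Thus $\|\mathrm P_+-\mathrm P_-\|_{TV}\to0$.

**Step 5: the lower bound.** For any estimator,

$$\min\{|T_n-s_+|,2\delta\}+\min\{|T_n-s_-|,2\delta\}\ge2\delta.$$

By Step 4, at least one of these two truncated losses has expectation at least $\delta(1-o(1))$ under the corresponding law $\mathrm P_\pm$. By Step 3, densities outside $\mathcal S(s_\pm)$ contribute only $o(\delta)$. Both error terms are uniform in $T_n$. Since $\delta\ell\to\gamma\log_2\rho$ and $\kappa(s_\pm)\to\kappa(s)$,

$$\liminf_n\inf_{T_n}\mathcal R_n(T_n)\ge\frac{\gamma}{\kappa(s)}\log_2\rho.$$

Let $\gamma\uparrow\kappa(s)$ and $\rho\uparrow R$. The conditions on $L$ do not depend on $\gamma$ or $\rho$, so together with (ii) this proves (iii). □
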